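# Spectral Norms and the Curse of Dimensionality in Deep ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distribution-free sample complexity of deep ReLU classifiers on the unit ball of $\mathbb R^d$, when the spectral norms of the layers are bounded and the width is free. With one hidden layer it is at most linear in $d$. For deeper networks of subexponential depth, the published lower bounds are polynomial in $d$ and the upper bounds are exponential. We show that the exponential bound is essentially correct from logarithmic depth on. For every $\delta>0$, networks of depth $O_\delta(\log d)$ whose spectral norms have product at most $d^{\delta}$ shatter $\exp(d^{1-\delta})$ points with unit margin. If every layer has norm at most one and the margin is $1/4$, then depth $d^\delta$ gives $\exp(d^{1/2-\delta})$ points and quasi-polynomial depth gives $\exp(d^{1-\delta})$. The networks decode an error-correcting code one level at a time, at a cost in depth that does not depend on the size of the symbols. As applications, we show that the exponent in the size-independent bound of Magen and Shamir is optimal for ReLU networks of logarithmic depth, and that width-free Wasserstein certificates based on spectral norms suffer from the curse of dimensionality.

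## 1. Introduction

We consider classification by deep networks under *spectral normalization*, which constrains the largest singular value of each weight matrix. The product of the spectral norms bounds the Lipschitz constant of the network. It is the leading factor in the margin bounds of [1, 2], and it is the regularizer obtained from Wasserstein *Distributionally Robust Optimization (DRO)* [3]. The margin bounds have a second factor, which can grow with the width. For one hidden layer, the input dimension $d$ can take the place of the width: the first layer has Frobenius norm at most $\sqrt d$ times its spectral norm, so $O(d/\gamma^2)$ samples suffice at normalized margin $\gamma$ [4]. We ask what replaces this bound for deep networks.

Existing lower bounds show that spectral norms do not suffice when the input dimension is unrestricted [5, 6, 7]. For example, Vardi, Shamir and Srebro [7] shatter $\Omega(w/\gamma^2)$ points with one hidden layer of width $w$, in a dimension that is polynomial in $w$. As functions of $d$, these bounds are polynomial. The width-free upper bounds are exponential. One either treats the whole network as an arbitrary Lipschitz function [8], or does so for everything after the first layer [9]. At unrestricted depth little is lost in this way. Answering a question of [10], Goujon [11] and Murari, Furuya and Schönlieb [12] recently proved that spectrally normalized networks with biases approximate every 1-Lipschitz map. However, the depth is not controlled in [11], and the depth that suffices for accuracy $\varepsilon$ in [12] is $O(\varepsilon^{-(d+2)})$; see also [13]. These results leave open whether normalized networks of moderate depth generalize better than Lipschitz functions do.

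We show that in the worst case they essentially do not. The closest works are [7, 9, 11, 12], and we depart from them in three ways.

- (i) Compared with [7], the number of shattered points rises from $\mathrm{poly}(d)$ to $\exp(d^{1-\delta})$, and the exponent of $d$ is optimal up to $\delta$.
- (ii) The exponential lower bound of [9] places an unrestricted Lipschitz function after a linear layer. We use only ReLU layers, without biases.
- (iii) Compared with the route through universal approximation [11, 12], the depth falls from exponential to logarithmic at margin $d^{-\delta}$, and to quasi-polynomial at constant margin.

Section 2 sets up the problem and states our construction. Section 3 turns it into sample complexity bounds. Section 4 treats two certificates for deep classifiers, and Section 5 concludes. All proofs are in the Supplement.

**Notational convention.** Vectors and matrices are bold, sets are calligraphic, and a prime denotes the transpose. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\oplus$ for concatenation of vectors, and $[k]=\{1,\dots,k\}$. The coordinate vector with index $u$ is $\mathbf e_u$. The identity and all-ones matrices are $\mathbf I$ and $\mathbf J$, and $\mathbf G\succeq\mathbf H$ means that $\mathbf G-\mathbf H$ is positive semidefinite. The ReLU $\sigma(t)=\max\{t,0\}$ acts coordinatewise.

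## 2. Problem Formulation

A network of depth $L$ is a map
$$
f(\mathbf x)=\mathbf W_L\,\sigma\big(\mathbf W_{L-1}\cdots\sigma(\mathbf W_1\mathbf x)\big),\qquad \mathbf x\in\mathbb R^d ,
$$
with $L-1$ hidden layers of arbitrary finite widths. Put $\Lambda(f)\triangleq\prod_{i}\|\mathbf W_i\|_2$. We call the network *normalized* if $\|\mathbf W_i\|_2\le1$ for all $i$.

Points $\mathbf x_1,\dots,\mathbf x_m$ are *shattered with margin $\gamma$* by a class of scalar functions if, for every $\mathbf y\in\{\pm1\}^m$, some $f$ in the class has $y_if(\mathbf x_i)\ge\gamma$ for all $i$. Let $M(d,L,\gamma)$ be the largest number of points in the unit ball of $\mathbb R^d$ that normalized networks of depth at most $L$ shatter with margin $\gamma$. It is a lower bound on the fat-shattering dimension at scale $\gamma$. Since $\sigma$ is positively homogeneous, margin $\gamma$ for normalized networks is the same as margin one for networks with $\Lambda(f)\le1/\gamma$.

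Every lower bound in this paper comes from a choice of parameters in the following theorem.

**Theorem 2.1.** *Let $a\ge6$, $r\ge2$, $\ell\ge1$ and $h\ge1$ be integers, and let $q$ be the power of two in $[8a^2,16a^2)$. Choose $(s,T)$ by either of the rules*

- *(A) $s=1$ and $T=4a\,q^{r^2}$;*
- *(B) $s=b+1$ and $T=4a\,(q^{r}+b\,q^4)$, provided that $r=2^b$ for an integer $b$.*

*If $d\ge(2ra)^\ell q^h+1$ and $L\ge \ell T+2$, then*
$$
M(d,L,\gamma)\ \ge\ q^{\,h r^\ell}\qquad\text{for}\qquad \gamma=\sqrt{\frac{(1-5/a)^{\ell s}}{8\,(1+2/a)}}\ . \tag{1}
$$
*Moreover, $\gamma\ge1/4$ whenever $a\ge14\,\ell s$.*

The shattered points are the words of the $\ell$-fold product [14] of a linear code over $\mathbb F_q$, with each symbol written as a coordinate vector. Each of $\ell$ stages replaces the symbols of a local codeword by one coordinate vector for its message, which is $r$ times longer than a symbol. After the last stage the points are orthogonal, and one more layer gives them any labels.

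The difficulty is that the alphabets become exponentially large, while our basic decoder needs depth proportional to the number of codewords. The main step of the proof removes this dependence. Linear hashing of the symbols [15] commutes with the code, and a single matrix of norm one can apply all hash functions at once. Decoding then splits into many small problems that run side by side, and another matrix of norm one reassembles their answers. This is why $T$ does not depend on $h$ or $\ell$.

**Remark: larger classes.** The bound (1) also holds when biases are allowed, or when the layers may use other activations as well as the ReLU, since these changes only enlarge the class.

## 3. Out-of-Sample Performance

We now pass from shattering to learning. A distribution of $(\mathbf x,y)$, with $\|\mathbf x\|_2\le1$ and $y\in\{\pm1\}$, is *$(L,\gamma)$-separable* if some normalized network of depth at most $L$ has $yf(\mathbf x)\ge\gamma$ almost surely. Let $N^*(d,L,\gamma)$ be the smallest sample size with which some learning rule has expected test error at most $1/5$ on every such distribution. The rule may output any classifier. The following bounds are standard, and the upper one uses only the Lipschitz property.

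**Proposition 3.1.** *For all $d$, $L$ and $\gamma\in(0,1]$,*
$$
\tfrac12M(d,L,\gamma)\ \le\ N^*(d,L,\gamma)\ \le\ \big\lceil2\,(1+4/\gamma)^d\big\rceil .
$$

Our main result says that the layered structure improves very little on this upper bound.

**Theorem 3.2.** *For every $\delta\in(0,1)$ there are constants $C,c>0$ such that the following hold for all sufficiently large $d$.*

| | Depth $L$ | Margin $\gamma$ | Lower bound on $M(d,L,\gamma)$ |
|---|---|---|---|
| (i) | $C\log d$ | $d^{-\delta}$ | $\exp(d^{1-\delta})$ |
| (ii) | $d^{\delta}$ | $1/4$ | $\exp(d^{1/2-\delta})$ |
| (iii) | $\exp\big((\log d)^{3/\delta}\big)$ | $1/4$ | $\exp(d^{1-\delta})$ |
| (iv) | $\exp(d^{\delta})$ | $1/4$ | $\exp(cd)$ |

Part (i) and Proposition 3.1 determine the exponent of $d$. For every fixed $\alpha>0$, and every depth $L=L(d)$ with $L/\log d\to\infty$,
$$
N^*(d,L,d^{-\alpha})=\exp\big(d^{\,1+o(1)}\big). \tag{2}
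$$
Likewise, part (iv) gives $N^*(d,L,1/4)=\exp(\Theta_\delta(d))$ for all $L\ge\exp(d^\delta)$.

Part (i) can also be read layer by layer. Take $C\ge2$, pad the networks to depth $L=\lceil C\log d\rceil$ with identity layers placed after a ReLU, and multiply every layer by $d^{\delta/L}\le1+\delta$. The resulting networks have logarithmic depth and spectral norms at most $1+\delta$, and they shatter $\exp(d^{1-\delta})$ points with margin one.

The next theorem shows how quickly capacity grows with depth at a constant margin.

**Theorem 3.3.** *For all integers $\ell\ge1$ and $d\ge4(56\ell)^{2\ell+4}$,*
$$
M\big(d,(56\ell)^{10},1/4\big)\ \ge\ d^{\,2^{\ell-1}} .
$$

Thus a bound of the form $d^{\,p(L)}$ requires $p(L)\ge2^{\Omega(L^{1/10})}$. Taking $\ell=\lfloor\log d/(3\log\log d)\rfloor$ shows that depth $(\log d)^{10}$ already gives $\exp(d^{\,\Omega(1/\log\log d)})$ points.

## 4. Certificates for Deep Classifiers

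We first consider bounds that involve no dimension at all. Put
$$
\kappa(f)\triangleq\|\mathbf W_1\|_F\prod_{i\ge2}\|\mathbf W_i\|_2 .
$$
Magen and Shamir [9] prove that, for $\kappa\ge2$, the networks with $\kappa(f)\le\kappa$ have Rademacher complexity at most $1/2$ on any $m\ge\exp(C_0\kappa^2\log\kappa)$ points of the unit ball. Here $C_0$ is an absolute constant, whatever the depth, width and input dimension. That many points therefore cannot be shattered with margin one. The power $\kappa^2$ is optimal for ordinary ReLU networks of logarithmic depth.

**Corollary 4.1.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. For all sufficiently large $\kappa$, the networks of depth at most $C\log\kappa$ with $\kappa(f)\le\kappa$ shatter at least $\exp(\kappa^{2-\delta})$ points of a Euclidean unit ball with margin one.*

Next consider a classifier with logits $f(\mathbf x)\in\mathbb R^K$ and log-loss $h_f(\mathbf x,y)=\log\sum_k e^{f_k(\mathbf x)}-f_y(\mathbf x)$. The gradient of this loss in the logits is a point of the simplex minus a vertex, so its norm is at most $\sqrt2$; see Chen, Hao and Paschalidis [16]. As in [3], it follows that the worst expected loss over an order-1 Wasserstein ball of radius $\epsilon$ around the empirical distribution $\hat{\mathbb P}_N$, with labels held fixed, is at most the right side of
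$$
\mathbb E^{\mathbb P^*}[h_f]\ \le\ \mathbb E^{\hat{\mathbb P}_N}[h_f]+\sqrt2\,\epsilon\,\Lambda(f). \tag{3}
$$
One would like to choose $\epsilon$ so that (3) holds for the true distribution $\mathbb P^*$, simultaneously for all classifiers in the model. For linear models, radii of order $N^{-1/2}$ suffice up to logarithms [3, 17]. Deep networks of unrestricted width behave very differently.

**Corollary 4.2.** *Let $K=2$, $N\le M(d,L,\gamma)/2$ and $\epsilon<\gamma/2$. There is a distribution $\mathbb P^*$, with features in the unit ball, such that for every sample of size $N$ from it, some network of depth at most $L$ violates (3).*

For example, at depth $d^\delta$ the radius must stay at least $1/8$ until $N$ exceeds $\frac12\exp(d^{1/2-\delta})$. At depth $C\log d$ it must stay at least $d^{-\delta}/2$ until $N$ exceeds $\frac12\exp(d^{1-\delta})$.

## 5. Conclusion

Spectral normalization does not remove the curse of dimensionality from deep ReLU classifiers. At any inverse-polynomial margin and any depth $\omega(\log d)$, the distribution-free sample complexity is $\exp(d^{1+o(1)})$, as it is for all Lipschitz functions. At constant margin, quasi-polynomial depth brings the exponent of $d$ arbitrarily close to one.

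Two regimes are not settled here. At constant margin and polynomial depth, we only place the exponent of $d$ between $1/2$ and $1$. At constant margin and a fixed depth $L\ge3$, we do not know whether $M$ is polynomial in $d$; Theorem 3.3 shows only that the degree would have to grow rapidly with $L$. Our constants are large, and we have not tried to optimize them.

## 6. Supplementary Material

### 6.1. Omitted Lemmas

Fix $a$ and $q$ as in Theorem 2.1, and write $\rho=1/a$ and $\mathbb F=\mathbb F_q$. Then $\rho\le1/6$ and $1/(q-1)\le\rho$.

A *kernel* on a finite set $\mathcal U$ is a positive semidefinite matrix indexed by $\mathcal U$. A *realization* of a kernel is a family of real vectors that has it as Gram matrix. For a map $\pi:\mathcal V\to\mathcal U$, let $\mathbf G\circ\pi$ be the kernel on $\mathcal V$ with entries $\mathbf G(\pi(u),\pi(v))$. We put
$$
\widehat{\mathbf G}\triangleq\mathbf G+2\rho\,\mathbf J .
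$$
This operation commutes with composition by $\pi$ and with averaging.

We write $\mathbf G\Rightarrow_T\mathbf H$ if every realization of $\mathbf G$ is mapped to a realization of $\mathbf H$ by some normalized network with $T$ hidden layers. For $T=0$ the network is a single matrix.

**Lemma 6.1.**

*(a) If $\mathbf G\succeq\mathbf H$ are kernels, then any realization of $\mathbf G$ is mapped to any given realization of $\mathbf H$ by a matrix of norm at most one. In particular, $\mathbf G\Rightarrow_0\mathbf H$.*

*(b) If $\mathbf G\Rightarrow_{T_1}\mathbf H$ and $\mathbf H\Rightarrow_{T_2}\mathbf K$, then $\mathbf G\Rightarrow_{T_1+T_2}\mathbf K$.*

*(c) Suppose that $\mathbf G\Rightarrow_T\mathbf H$ on $\mathcal U$. For any finitely many maps $\pi_i:\mathcal V\to\mathcal U$ and weights $w_i\ge0$,*
$$
\sum_iw_i\,\mathbf G\circ\pi_i\ \Rightarrow_T\ \sum_iw_i\,\mathbf H\circ\pi_i .
$$

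*Proof.* (a) Let $(\mathbf x_u)$ and $(\mathbf z_u)$ be the two realizations. For all real coefficients $c_u$ we have $\|\sum c_u\mathbf z_u\|_2\le\|\sum c_u\mathbf x_u\|_2$. So $\mathbf x_u\mapsto\mathbf z_u$ defines a linear contraction on the span of the $\mathbf x_u$. Extend it by zero on the orthogonal complement.

(b) Compose the two networks, and merge the last matrix of the first with the first matrix of the second.

(c) Fix a realization $(\mathbf x_u)$ of $\mathbf G$ and a corresponding network $f$. The vectors $\bigoplus_i\sqrt{w_i}\,\mathbf x_{\pi_i(v)}$ realize the left side. By (a), any other realization can be mapped to them by a contraction. Run one copy of $f$ on each block. The weight matrices are block diagonal, so the network is normalized. By homogeneity its outputs are $\bigoplus_i\sqrt{w_i}\,f(\mathbf x_{\pi_i(v)})$, and these realize the right side. ∎

The next lemma is the basic decoder. It moves the input slowly into the correct coordinate, while the ReLU keeps all wrong coordinates at zero. Small skew-symmetric steps are familiar from stable architectures [18], and the gradual rotation resembles Grover's search [19]. For networks with biases, an approximate version without a depth bound follows from [11].

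**Lemma 6.2.** *Let $\mathbf G$ be the Gram matrix of $n$ unit vectors with nonnegative coordinates, and suppose that its off-diagonal entries are at most $\rho$. Then*
$$
\mathbf G+\rho\mathbf J\ \Rightarrow_{4an}\ (1-4\rho)\,\widehat{\mathbf I}.
$$

*Proof.* Let the unit vectors be $\boldsymbol\phi_u$, $u\in[n]$, and put
$$
\mathbf z_u=(\boldsymbol\phi_u,\sqrt\rho),\qquad \mathbf v_u=(\boldsymbol\phi_u,-\sqrt\rho),\qquad \nu=\|\mathbf v_u\|_2=\sqrt{1+\rho}.
$$
Let $\mathbf V$ have rows $\mathbf v_u'$. Set $T=4an$, $\omega=\pi/(2T)$ and $\tau=\tan(\omega)/\nu$. Consider the layer
$$
(\mathbf p,\mathbf y)\ \mapsto\ \sigma\big(\mathbf p-\tau\mathbf V'\mathbf y,\ \ \mathbf y+\tau\mathbf V\mathbf p\big),\qquad \mathbf y\in\mathbb R^n. \tag{4}
$$
The vectors $(\mathbf z_u,\mathbf 0)$ realize $\mathbf G+\rho\mathbf J$, so by Lemma 6.1(a) we may start from them.

Define scalars by $\xi_0=\beta_0=0$ and
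$$
\alpha_i=\frac{1-\rho-\nu^2\xi_i}{\nu},\qquad \xi_{i+1}=\xi_i+\tau\beta_i,\qquad \beta_{i+1}=\beta_i+\tau\nu\alpha_i .
$$
Then $\alpha_{i+1}=\alpha_i-\beta_i\tan\omega$ and $\beta_{i+1}=\beta_i+\alpha_i\tan\omega$. Therefore
$$
\alpha_i=\alpha_0\frac{\cos(i\omega)}{\cos^i\omega},\qquad \beta_i=\alpha_0\frac{\sin(i\omega)}{\cos^i\omega},\qquad \alpha_0=\frac{1-\rho}{\nu}.
$$
Both are nonnegative for $0\le i\le T$. Moreover, $\alpha_T=0$ and $\beta_T\ge\alpha_0$. Hence $\xi_i$ is nondecreasing on this range, from $0$ to $\xi_T=(1-\rho)/(1+\rho)<1$.

We claim that $i\le T$ applications of (4) take $(\mathbf z_u,\mathbf 0)$ to $(\mathbf z_u-\xi_i\mathbf v_u,\ \beta_i\mathbf e_u)$. Assume this for some $i<T$, and consider the next pre-activation.

- Its first block is $\mathbf z_u-\xi_{i+1}\mathbf v_u=\big((1-\xi_{i+1})\boldsymbol\ph{}i_u,\ (1+\xi_{i+1})\sqrt\rho\big)$, which is nonnegative.
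- Coordinate $u$ of its second block is $\beta_i+\tau(1-\rho-\nu^2\xi_i)=\beta_{i+1}\ge0$.
- Every other coordinate $w$ of its second block is $\tau\big[(1-\xi_i)\mathbf G(w,u)-(1+\xi_i)\rho\big]\le0$.

Applying $\sigma$ proves the claim.

The matrix in (4) is $\mathbf I+\tau\mathbf S$, where $\mathbf S$ is skew-symmetric and $\|\mathbf S\|_2^2=\|\mathbf V\|_2^2\le n\nu^2$. Since $T\ge2$, we have $\tan\omega\le2/T$. The squared norm of the matrix is therefore at most
$$
1+n\tan^2\omega\ \le\ 1+4n/T^2\ \le\ e^{\rho/T}.
$$
Divide each of the $T$ layers by $e^{\rho/(2T)}$. This normalizes the network and multiplies its output by $e^{-\rho/2}$.

Finally, keep only $\mathbf y$ and the last coordinate of $\mathbf p$. The outputs have Gram matrix
$$
e^{-\rho}\beta_T^2\,\mathbf I+e^{-\rho}(1+\xi_T)^2\rho\,\mathbf J .
$$
The first coefficient is at least $e^{-\rho}(1-\rho)^2/(1+\rho)\ge1-4\rho$. The second equals $4\rho e^{-\rho}/(1+\rho)^2\ge4\rho(1-3\rho)\ge2\rho$. So this kernel dominates $(1-4\rho)\widehat{\mathbf I}$, and Lemma 6.1(a) finishes the proof. ∎

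A *$\rho$-code of dimension $r$ and length $k$* is a list $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_k\in\mathbb F^r$ such that every nonzero $\mathbf u\in\mathbb F^r$ has $\boldsymbol\lambda_j'\mathbf u=0$ for at most $\rho k$ indices $j$. Such codes exist by the Gilbert–Varshamov argument [20].

**Lemma 6.3.** *For every $r\ge1$ there is a $\rho$-code of dimension $r$ and length $k=2ra$.*

*Proof.* Choose the $\boldsymbol\lambda_j$ independently and uniformly. A fixed nonzero $\mathbf u$ is orthogonal to at least $2r=\rho k$ of them with probability at most
$$
\binom{k}{2r}q^{-2r}\le(e^2a^2/q)^r\,q^{-r}<q^{-r}.
$$
A union bound over $\mathbf u$ completes the proof. ∎

Given a $\rho$-code of dimension $r$ and integers $p,t\ge1$, define two kernels on $\mathbb F^{r\times p}$:
$$
\mathbf A_p(\mathbf U,\mathbf Z)\triangleq\Pr_j\big[\boldsymbol\lambda_j'\mathbf U=\boldsymbol\lambda_j'\mathbf Z\big],\qquad
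\mathbf R_t(\mathbf U,\mathbf Z)\triangleq\Pr_{\boldsymbol\Omega}\big[\mathbf U\boldsymbol\Omega=\mathbf Z\boldsymbol\Omega\big]=q^{-t\operatorname{rank}(\mathbf U-\mathbf Z)} .
$$
Here $j\in[k]$ and $\boldsymbol\Omega\in\mathbb F^{p\times t}$ are uniform.

The kernel $\mathbf A_p$ is realized by the nonnegative unit vectors $k^{-1/2}\bigoplus_j\mathbf e_{\boldsymbol\lambda_j'\mathbf U}$. Its off-diagonal entries are at most $\rho$, because a nonzero matrix has a nonzero column. So Lemma 6.2 applies to it, but at depth $4aq^{rp}$. The next two lemmas remove the dependence on $p$.

**Lemma 6.4.** *For every $\rho$-code of dimension $r$ and all $p,t\ge1$,*
$$
\widehat{\mathbf A}_p\ \Rightarrow_{4aq^{rt}}\ (1-4\rho)\,\widehat{\mathbf R}_t
\qquad\text{and}\qquad
\widehat{\mathbf R}_r\succeq(1-\rho)\,\widehat{\mathbf I}.
$$

*Proof.* Let $\pi_{\boldsymbol\Omega}(\mathbf U)=\mathbf U\boldsymbol\Omega\in\mathbb F^{r\times t}$. A nonzero row vector is annihilated by a uniform $\boldsymbol\Omega$ with probability $q^{-t}$. Hence
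$$
\mathbb E_{\boldsymbol\Omega}[\mathbf A_t\circ\pi_{\boldsymbol\Omega}]=(1-q^{-t})\mathbf A_p+q^{-t}\mathbf J\ \preceq\ \mathbf A_p+\rho\mathbf J .
$$
Apply Lemma 6.2 to $\mathbf A_t$, with $n=q^{rt}$, and use Lemma 6.1:
$$
\widehat{\mathbf A}_p\ \succeq\ \mathbb E_{\boldsymbol\Omega}\big[(\mathbf A_t+\rho\mathbf J)\circ\pi_{\boldsymbol\Omega}\big]\ \Rightarrow_{4aq^{rt}}\ (1-4\rho)\,\mathbb E_{\boldsymbol\Omega}\big[\widehat{\mathbf I}\circ\pi_{\boldsymbol\Omega}\big]=(1-4\rho)\,\widehat{\mathbf R}_t .
$$

For the second claim we hash on the other side. Row rank equals column rank, so for a uniform $\boldsymbol\Theta\in\mathbb F^{r\times r}$,
$$
\mathbf R_r(\mathbf U,\mathbf Z)=\Pr_{\boldsymbol\Theta}[\boldsymbol\Theta\mathbf U=\boldsymbol\Theta\mathbf Z].
$$
For each fixed $\boldsymbol\Theta$, the indicator of this event is a kernel, realized by the vectors $\mathbf e_{\boldsymbol\Theta\mathbf U}$. It equals $\mathbf I$ when $\boldsymbol\Theta$ is invertible. By a union bound over the one-dimensional subspaces of $\mathbb F^r$, the matrix $\boldsymbol\Theta$ is singular with probability at most $\frac{q^r-1}{q-1}q^{-r}\le\rho$. Thus $\mathbf R_r\succeq(1-\rho)\mathbf I$, which implies the claim. ∎

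**Lemma 6.5.** *For every $\rho$-code of dimension $r\ge2$, every $p\ge1$, and either choice of $(s,T)$ in Theorem 2.1,*
$$
\widehat{\mathbf A}_p\ \Rightarrow_T\ (1-5\rho)^s\,\widehat{\mathbf I}.
$$

*Proof.* Rule (A) follows from Lemma 6.4 with $t=r$, since $(1-4\rho)(1-\rho)\ge1-5\rho$.

For rule (B), we first show that for every $t\ge1$,
$$
\widehat{\mathbf R}_t\ \Rightarrow_{4aq^4}\ (1-5\rho)\,\widehat{\mathbf R}_{2t}. \tag{5}
$$
The list of all nonzero vectors of $\mathbb F^2$ is a $\rho$-code of dimension two, because each nonzero vector is orthogonal to a fraction $1/(q+1)$ of them. Let $\mathbf B$ be the kernel $\mathbf A_{rt}$ of this code, defined on $\mathbb F^{2\times rt}$. By rule (A),
$$
\widehat{\mathbf B}\ \Rightarrow_{4aq^4}\ (1-5\rho)\,\widehat{\mathbf I}.
$$

Take independent uniform $\boldsymbol\Omega_1,\boldsymbol\Omega_2\in\mathbb F^{p\times t}$. Let $\pi(\mathbf U)\in\mathbb F^{2\times rt}$ be the matrix whose two rows list the entries of $\mathbf U\boldsymbol\Omega_1$ and $\mathbf U\boldsymbol\Omega_2$, in the same order. For each nonzero $(\mu_1,\mu_2)\in\mathbb F^2$, the matrix $\mu_1\boldsymbol\Omega_1+\mu_2\boldsymbol\Omega_2$ is uniform. Therefore
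$$
\mathbb E[\mathbf B\circ\pi]=\mathbf R_t,\qquad \mathbb E[\mathbf I\circ\pi]=\mathbf R_{2t},
$$
and Lemma 6.1(c) gives (5).

Now apply the first part of Lemma 6.4 with $t=1$, then (5) for $t=1,2,4,\dots,2^{b-1}$, and then the second part of Lemma 6.4. This uses $4aq^r+4abq^4$ hidden layers. The total factor is $(1-4\rho)(1-5\rho)^b(1-\rho)\ge(1-5\rho)^{b+1}$. ∎

### 6.2. Omitted Proof to Theorem 2.1

*Proof.* Take the code of Lemma 6.3, with $k=2ra$. Let $\mathcal U=\mathbb F^{hr^\ell}$ and $m=|\mathcal U|=q^{hr^\ell}$.

*The points.* For each word $\mathbf j\in[k]^i$ with $0\le i\le\ell$, we define a map $\pi_{\mathbf j}:\mathcal U\to\mathbb F^{hr^{\ell-i}}$. For the empty word it is the identity. If $i<\ell$, arrange $\pi_{\mathbf j}(\mathbf u)$ in a fixed way as a matrix with $r$ rows and $p_i=hr^{\ell-i-1}$ columns, and set
$$
\pi_{(\mathbf j,j)}(\mathbf u)=\boldsymbol\lambda_j'\,\pi_{\mathbf j}(\mathbf u),\qquad j\in[k].
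$$
Let $\mathbf G_i(\mathbf u,\mathbf v)$ be the fraction of words $\mathbf j\in[k]^i$ with $\pi_{\mathbf j}(\mathbf u)=\pi_{\mathbf j}(\mathbf v)$. Note that $\mathbf G_0=\mathbf I$. Define
$$
\mathbf x_{\mathbf u}=\frac1{\sqrt{1+2\rho}}\Big(k^{-\ell/2}\bigoplus_{\mathbf j\in[k]^\ell}\mathbf e_{\pi_{\mathbf j}(\mathbf u)},\ \ \sqrt{2\rho}\Big),\qquad \mathbf u\in\mathcal U .
$$
These are unit vectors with $k^\ell q^h+1\le d$ coordinates, and we pad them with zeros. They realize $\widehat{\mathbf G}_\ell/(1+2\rho)$.

*Decoding.* For $0\le i<\ell$ and a uniform $\mathbf j\in[k]^i$, the definitions give
$$
\mathbf G_{i+1}=\mathbb E_{\mathbf j}[\mathbf A_{p_i}\circ\pi_{\mathbf j}],\qquad \mathbf G_i=\mathbb E_{\mathbf j}[\mathbf I\circ\pi_{\mathbf j}].
$$
Lemmas 6.5 and 6.1(c) imply that $\widehat{\mathbf G}_{i+1}\Rightarrow_T(1-5\rho)^s\,\widehat{\mathbf G}_i$. Composing these relations for $i=\ell-1,\dots,0$, and using $\widehat{\mathbf I}\succeq\mathbf I$, we obtain
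$$
\frac{\widehat{\mathbf G}_\ell}{1+2\rho}\ \Rightarrow_{\ell T}\ \theta\,\mathbf I,\qquad \theta=\frac{(1-5\rho)^{\ell s}}{1+2\rho}.
$$
By Lemma 6.1(a), some normalized network with $\ell T$ hidden layers maps each $\mathbf x_{\mathbf u}$ to $\sqrt\theta\,\mathbf e_{\mathbf u}\in\mathbb R^m$.

*The labels.* This step uses a sign matrix, in the spirit of the one-layer lower bound of [7]. Since $m$ is a power of two, $\mathbb R^m$ has an orthonormal basis $(\mathbf h_{\mathbf u})$ with all entries equal to $\pm m^{-1/2}$. Given labels $y_{\mathbf u}\in\{\pm1\}$, define $\mathbf W\in\mathbb R^{4m\times m}$ by
$$
\mathbf W\mathbf e_{\mathbf u}=\begin{cases}(\mathbf h_{\mathbf u},-\mathbf h_{\mathbf u},\mathbf 0,\mathbf 0)/\sqrt2,&y_{\mathbf u}=1,\\ (\mathbf 0,\mathbf 0,\mathbf h_{\mathbf u},-\mathbf h_{\mathbf u})/\sqrt2,&y_{\mathbf u}=-1.\end{cases}
$$
Its columns are orthonormal, so $\|\mathbf W\|_2=1$. Let $\mathbf w$ be the unit vector whose first $2m$ entries are $(4m)^{-1/2}$ and whose last $2m$ entries are $-(4m)^{-1/2}$.

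The vector $\sigma(\mathbf W\mathbf e_{\mathbf u})$ has exactly $m$ nonzero entries. Each equals $(2m)^{-1/2}$, and all lie in the half selected by $y_{\mathbf u}$. Therefore
$$
\mathbf w'\sigma\big(\sqrt\theta\,\mathbf W\mathbf e_{\mathbf u}\big)=y_{\mathbf u}\sqrt{\theta/8}.
$$
Merging $\mathbf W$ with the preceding matrix gives a normalized network of depth $\ell T+2$. This proves (1).

Finally, $\theta\ge1-5\rho\ell s-2\rho\ge1-7\ell s/a$. This is at least $1/2$ when $a\ge14\ell s$, and then $\gamma\ge1/4$. ∎

### 6.3. Omitted Proofs for Section 3

*Proof of Proposition 3.1.* Put the uniform distribution on $M$ shattered points, and label them by independent uniform signs. Every labeling gives an $(L,\gamma)$-separable distribution. If $N\le M/2$, at least half of the points are absent from the sample, and any rule errs on each of them with probability $1/2$. So for some labeling the expected error is at least $1/4$.

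For the upper bound, take a maximal $\gamma/2$-separated subset of the unit ball. It has $n\le(1+4/\gamma)^d$ points, and its Voronoi cells in the ball have diameter at most $\gamma$. A normalized network is 1-Lipschitz, so the label is almost surely constant on each cell. Predict in each cell a label observed there, and predict arbitrarily in empty cells. If the cells have probabilities $p_i$, the expected error is at most
$$
\sum_ip_i(1-p_i)^N\le\frac{n}{eN}.
$$
This is less than $1/5$ for $N\ge2n$. ∎

*Proof of Theorem 3.2.* We apply Theorem 2.1 with $h=1$, so that at least $\exp(r^\ell)$ points are shattered.

(i) Use rule (A) with $a=6$. Fix $r$, depending only on $\delta$, so large that $12\le(12r)^{\delta/2}$. Let $\ell$ be the largest integer with $(12r)^\ell q+1\le d$. Then $(12r)^\ell=\Omega_\delta(d)$, and for large $d$,
$$
r^\ell\ \ge\ (12r)^{\ell(1-\delta/2)}\ \ge\ d^{1-\delta}.
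$$
The squared margin is
$$
\gamma^2=\tfrac3{32}\,6^{-\ell}\ \ge\ \tfrac3{32}\,d^{-\delta/2}\ \ge\ d^{-2\delta}.
$$
The depth $\ell T+2$ is $O_\delta(\log d)$, because $T$ depends only on $\delta$.

(ii) and (iii). Use rule (B) with $a=\lceil28\log_2d\rceil$, so that $q=\Theta(\log^2d)$. We will choose $r=2^b$ to be at most polylogarithmic in $d$. Let $\ell$ be the largest integer with $(2ra)^\ell q+1\le d$.

Since $r^\ell\le d$, we have $\ell s\le2\ell b\le2\log_2d$. Thus $a\ge14\ell s$, and the margin is at least $1/4$. Both $2ra$ and $q$ are polylogarithmic, so $(2ra)^\ell=d^{1-o(1)}$. Consequently,
$$
\frac{\log(r^\ell)}{\log d}=(1-o(1))\,\frac{\log r}{\log(2ra)},\qquad \log(\ell T+2)=O(r\log\log d). \tag{6}
$$

For (ii), take $r$ within a factor of two of $\log d/(\log\log d)^2$. The first quantity in (6) tends to $1/2$, and the depth is $d^{o(1)}$.

For (iii), take $r$ within a factor of two of $(\log d)^{2/\delta}$. The first quantity in (6) tends to $2/(2+\delta)>1-\delta$, and the depth is at most $\exp((\log d)^{3/\delta})$ for large $d$.

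(iv) Use rule (A) with $\ell=\lceil3/\delta\rceil$ and $a=14\ell$, so that the margin is at least $1/4$. Let $r$ be the largest integer with $(2ra)^\ell q+1\le d$. Then $r^\ell=\Omega_\delta(d)$. Since $r^2\le d^{2\delta/3}$, the depth is $\exp(O_\delta(d^{2\delta/3}))$, which is at most $\exp(d^\delta)$ for large $d$. ∎

*Proof of Theorem 3.3.* Use rule (A) with $r=2$ and $a=14\ell$. Then $2ra=56\ell$ and $q<(56\ell)^2$, and the margin is at least $1/4$. The depth is $56\ell^2q^4+2\le(56\ell)^{10}$.

Let $h$ be the largest integer with $(56\ell)^\ell q^h\le d-1$. The assumption on $d$ gives $h\ge1$ and
$$
q^h>\frac{d-1}{(56\ell)^\ell q}\ \ge\ \frac{d}{2(56\ell)^{\ell+2}}\ \ge\ \sqrt d .
$$
Hence $q^{h2^\ell}\ge d^{\,2^{\ell-1}}$ points are shattered. ∎

### 6.4. Omitted Proofs for Section 4

*Proof of Corollary 4.1.* Choose $\eta\in(0,1)$ with $2(1-\eta)/(1+2\eta)>2-\delta$, and let $d=\lfloor\kappa^{2/(1+2\eta)}\rfloor$. Apply Theorem 3.2(i) with $\eta$ in place of $\delta$, and multiply the last layer by $d^\eta$ to obtain margin one.

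The matrix $\mathbf W_1$ has $d$ columns and spectral norm at most one, so $\|\mathbf W_1\|_F\le\sqrt d$. Thus $\kappa(f)\le d^{1/2+\eta}\le\kappa$. The depth is $O_\delta(\log\kappa)$. For large $\kappa$, the number of points is at least $\exp(d^{1-\eta})\ge\exp(\kappa^{2-\delta})$. ∎

*Proof of Corollary 4.2.* Identify the two classes with $\pm1$. Let $\mathbb P^*$ be uniform on $M(d,L,\gamma)$ shattered points, with any fixed labels $y_i$. Given the sample, choose a normalized scalar network $g$ with $y_ig(\mathbf x_i)\ge\gamma$ at the sampled points and $y_ig(\mathbf x_i)\le-\gamma$ at the others.

For $t>0$, the network $f=t\,(g,-g)/\sqrt2$ has the same depth as $g$ and satisfies $\Lambda(f)\le t$. Its log-loss is $\log\big(1+e^{-\sqrt2\,t\,y\,g(\mathbf x)}\big)$. At least half of the points are not sampled, so the left side of (3) is at least $\sqrt2\,t\gamma/2$. The right side is at most $\log2+\sqrt2\,\epsilon t$. Since $\epsilon<\gamma/2$, inequality (3) fails for large $t$. ∎
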